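# Mafia Games Near Parity: The Lead That the Citizens Need with Two, Three and Four Detectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mafia game, a hidden group that reaches half of the players controls the vote. We ask how far from this boundary the citizens must start when detectives help them. We use the model of Braverman, Etesami and Mossel, in which private messages are allowed and the roles of the dead are announced. There are $R$ players, a mafia of size $R/3\le M<R/2$, and a fixed number $d$ of detectives. The citizens' lead is $R-2M$.

We prove that the lead needed to keep the citizens' winning probability bounded away from zero as $R\to\infty$ has order $R^{1/3}$ for two detectives and order $\log R$ for three. For four or more detectives, any positive lead is enough. The logarithm is caused entirely by mafia members who pose as detectives. Finally, for large $R$, a lead of $C\log R$ makes the mafia's winning probability exponentially small in $d$.

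## 1. Introduction

The mafia game sets a group whose members know each other against a larger group whose members do not. The larger group has two resources: its majority, and the information gathered by its detectives. Each wrong vote uses up part of the majority. The information is hard to use, because anybody can claim to be a detective, and a detective who becomes known can be killed.

Braverman, Etesami and Mossel [1] showed that the game without detectives is balanced when the mafia has order $\sqrt R$ members. They also showed that sufficiently many detectives defeat any fixed mafia fraction below $1/2$. Yao [2] observed that the second statement does not locate the balanced mafia size for a given number of detectives, and asked how detectives change the qualitative behavior of the game.

This paper studies that question near parity. Let $\Delta=R-2M$ be the citizens' lead and $v$ their optimal winning probability. In the model of [1], for fixed $d$, large $R$ and $R/3\le M<R/2$, we prove the following.

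| Detectives | What the mafia can force | What the citizens can guarantee |
|---|---|---|
| $d=2$ | $v\le C\Delta/R^{1/3}$ | $v\ge c\min\{1,\Delta/R^{1/3}\}$ if $\Delta\ge C\log R$ |
| $d=3$ | $v\to0$ if $\Delta\le(\frac16-\varepsilon)\log_2R$ | $v\ge c$ if $\Delta\ge C\log R$ |
| $d\ge4$ | | $v\ge c_d$ for every $\Delta\ge1$ |

The positive constants $c$ and $c_d$ are small, and we have not optimized them. We also show that one detective needs a linear lead, and that $v\ge1-Ce^{-cd}$ when $\Delta\ge C\log R$.

Section 2 gives the setting and the earlier results. Section 3 proves the lower bounds on the lead. Section 4 shows how to use detectives who are already trusted, and Section 5 shows how to find them. Section 6 discusses open problems, and Section 7 concludes.

## 2. Existing Works and Deficiencies

We follow the rules of [1]. Of the $R$ players, $M$ are mafia members and the rest are citizens, $d$ of whom are detectives. Roles are dealt uniformly at random. Everybody knows $R$, $M$, $d$ and his own role, and the mafia members know each other. A round has three parts.

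1. By day, the living players talk by broadcast and over pairwise private channels. They then eliminate one player by plurality vote, with ties broken at random.
2. At night, the mafia kills a citizen.
3. Each living detective inspects one player and privately learns that player's *status*, mafia or citizen.

The roles of the dead are announced, and the dead are silent. Inspecting a dead player returns the announced status. A side wins when the other is extinct.

The citizens fix a randomized strategy before the roles are dealt. The mafia knows this strategy and acts as one player. Let $v(R,M,d)$ be the supremum of the winning probabilities that the citizens can guarantee, and let $w=1-v$. The best earlier bounds that we know for this game are the following.

**Conclusion 1** ([1], Theorem 2 and Claims 10 and 11). Fix $0<\eta<1/2$, let $M=\eta R$, and let $R$ be large.

1. For every $d$, we have $w\ge\frac{\eta^2}{72}(\frac{\eta}{8d})^d$.
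2. If $d=1$ and $\eta<1/49$, then $v$ is bounded away from zero.
3. If $\eta=1/2-\delta$, $a>4/\delta+1$ is an integer, and $d\ge a^2$, then $w\le ae^{-a}$. In particular, $w\le q(\eta,d)$, where $q(\eta,d)\to0$ as $d\to\infty$.

Yao [2, Example 3] compares the last statement with hypothetical laws $w=M/(M+f(R,d))$ for very different balanced sizes $f$. That example lets $q$ depend on $R$, which [1] does not, but the question behind it remains. Part 3 needs more and more detectives as $\delta\to0$. For fixed $d$, it gives the citizens no guarantee when their lead is $o(R)$.

Later work does not cover this range. Migdał [3] solves the game without detectives in closed form. Wang [4] studies tied votes, and computes optimal play for one detective when false claims are forbidden. The recent papers [5, 6] concern voting protocols and simulated players.

We borrow several ideas. Imitating ordinary citizens, and assigning blocks of players to detectives whose deaths authenticate their reports, come from [1]. Our logarithmic bounds adapt the halving and mistake-tree arguments of online learning [7]. The exponent $1/3$ is the usual one for a walk with parabolic drift [8]. Replacing a mediator by secure computation is also standard.

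From now on, $R/3\le M<R/2$ and $R$ is large in terms of $d$. The letters $c,C$ denote positive absolute constants. We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement [9].

The *lead* is the number of living citizens minus the number of living mafia members at dawn. A *mistake* is a day on which a citizen is eliminated. A round with a mistake lowers the lead by two, and any other round leaves it unchanged.

## 3. Lower Bounds on the Required Lead

Fix a strategy of the citizens, extended arbitrarily to views that cannot occur. Put $k=\lceil\Delta/2\rceil$.

**Claim 1.** Suppose that the mafia can cause $k$ mistakes in the first $R/10$ rounds with probability at least $1-p$. Then it can hold the citizens' winning probability to $p+2^{-R/5}$.

**Proof.** After $k$ mistakes the lead is at most zero, and at least $R/5$ mafia members are alive. From then on they all vote for the same citizen, as in [4]. The citizens lose unless every remaining vote is a tie broken in their favor. □

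Say that the mafia plays *passively* if its members follow the instructions for ordinary citizens, and each night victim is a uniformly random living citizen. Call a player *open* if he is a detective, is dead, or has been inspected by a detective. The *record* consists of all past messages, votes and deaths, the coins used in the citizens' strategy, and the roles of the open players. Passive play has the following property.

**(U)** Given the record, the other mafia members are uniformly distributed among the players who are not open.

Indeed, all placements consistent with the record produce the same messages and votes, and give each observed night victim the same probability.

**Claim 2.** Suppose that at some dawn (U) holds, at most two detectives are alive, and $h\le R^{1/3}$ players are open. If the mafia plays passively from then on, the probability of fewer than $k$ mistakes in the next $T=\lfloor R^{2/3}\rfloor$ rounds is at most $50(h+3k)/R^{1/3}$.

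**Proof.** Put $\delta=R^{-1/3}$. At most $h+4T$ players are open during these rounds. By (U), a player opened by an inspection or a vote is mafia with conditional probability at most
$$\frac{M}{R-h-4T}\le\rho:=\frac12+3\delta .$$
Call a day *blind* if its victim is not an already open mafia member. Generate the statuses with one fresh uniform variable for each of the two inspection slots of a round, and one for each blind day. This gives independent Bernoulli$(\rho)$ variables $\xi_i,\zeta_i$ such that:

- the $i$-th inspection slot opens a mafia member only if $\xi_i=1$;
- the $i$-th blind day is a mistake if $\zeta_i=0$.

Let $X_t=t-\sum_{i\le2t}\xi_i$. At least $X_t-h$ of the first $t$ days are blind. Let $G$ be the index of the $k$-th zero of $\zeta$. It is independent of $X$, and $\mathbb EG\le3k$. If $X$ reaches $h+G$ by time $T$, then $k$ mistakes occur.

The steps of $X$ lie in $\{-1,0,1\}$. For $\lambda=25\delta$,
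$$\varphi:=\mathbb Ee^{\lambda X_1}=\Big(\cosh\frac\lambda2-6\delta\sinh\frac\lambda2\Big)^2=1+\Big(\frac{25}4+o(1)\Big)\delta^2,$$
so $\varphi^T\ge2$. Let $\tau_a$ be the hitting time of the integer $a\ge1$. The martingale $e^{\lambda X_t}\varphi^{-t}$ is bounded up to $\tau_a$, which gives $\mathbb E\varphi^{-\tau_a}=e^{-\lambda a}$. Hence
$$\mathbb P(\tau_a>T)\le2\,\mathbb E(1-\varphi^{-\tau_a})\le2\lambda a .$$
Take $a=h+G$ and average over $G$. □

**Theorem 1.** We have $v(R,M,2)\le C\Delta/R^{1/3}$. If $\Delta\le R/300$, then $v(R,M,1)\le e^{-cR}$.

**Proof.** The first bound follows from Claims 1 and 2 with $h=2$.

For one detective, use the same coupling with $T=\lfloor R/100\rfloor$, one slot per round, and $\rho=0.52$. Except with exponentially small probability, at least $0.45T$ days are blind and at least $0.2T$ are mistakes. Since $0.2T\ge k$, Claim 1 applies. □

Three detectives initially find mafia members faster than the votes can remove them. Against three detectives, the mafia therefore has to lie.

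**Theorem 2.** For every $\varepsilon>0$, we have $v(R,M,3)\to0$ as $R\to\infty$, uniformly for $\Delta\le(\frac16-\varepsilon)\log_2R$.

**Proof.** Let $j=\lfloor R^{1/6}/\log R\rfloor$. The mafia chooses $j-1$ disjoint triples of its members at random, and we call these members *impostors*. Together with the detectives they form $j$ *teams*. Number the teams at random, and let $I$ be the number of the true team. Then $I$ is uniform and independent of the numbered triples. The other players are *outsiders*.

The mafia plays passively, with two exceptions.

- **Stage 1** lasts $4j$ rounds. Each impostor follows the instructions for a detective, with inspections of living players answered from his team's table $f_i$. The table says "citizen" for his own team and "mafia" for the other false teams. Its other entries are independent fair coins.
- **Stage 2** lasts $12j^2$ rounds. Each night the mafia kills the first living citizen whom an impostor inspected in Stage 1, if there is one.

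We show that, with probability $1-o(1)$, one of the following happens in Stage 1:

(a) $k$ mistakes occur;

(b) a detective dies;

(c) an impostor inspects a detective.

Compare Stage 1 with a symmetric experiment in which every team, including team $I$, uses a table. Each table says "citizen" for its own team and "mafia" for all other teams, and has independent fair coins for the outsiders. Day victims are announced according to $f_I$. Each night victim is a uniformly random living outsider, announced as an ordinary citizen. The experiment stops if a member of team $I$ is eliminated.

In the real game, reveal an outsider's status only when he dies or team $I$ inspects him. At most $20j$ statuses are revealed. A status revealed by a vote or an inspection is within $O(j/R)$ of a fair coin. In both processes, the night victim is an unrevealed outsider with probability $1-O(j/R)$, and is then uniform among them. So the processes can be coupled to agree until (b) or (c) occurs, except with probability $O(j^2/R)$.

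Put
$$\ell=\lfloor\log_2(j/\log^3R)\rfloor=(\tfrac16-o(1))\log_2R .$$
For given distinct outsiders $z_1,\dots,z_\ell$ and a given string $b$ of $\ell$ statuses, the number of tables taking the values $b$ at these players is binomial with mean $j2^{-\ell}\ge\log^3R$. There are at most $(2R)^\ell$ choices of the players and the string. With probability $1-o(1)$, all these numbers are at most $2j2^{-\ell}$.

Fix such tables, and fix all other randomness of the experiment except $I$. Consider a value of $I$ for which the experiment runs for $4j$ rounds with fewer than $k$ mistakes. At most $3j$ day victims belong to teams, and all of them are announced as mafia. Let $z_1,\dots,z_\ell$ be the first $\ell$ outsiders eliminated by day, and let $b$ list their announced statuses.

The play depends on $I$ only through the announcements. Hence $b$ determines $z_1,\dots,z_\ell$, and at most $2j2^{-\ell}$ values of $I$ give the same $b$. Also, $b$ has fewer than $k$ entries "citizen". The fraction of such values of $I$ is therefore at most
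$$2\,\mathbb P\big(\mathrm{Bin}(\ell,\tfrac12)<k\big)=o(1),$$
because $k\le(\frac1{12}-\frac\varepsilon2)\log_2R+1$. This proves the assertion about Stage 1.

In cases (b) and (c), at most two detectives survive Stage 2. Count the impostors, and the players they inspected in Stage 1, as open, and add the false tables to the record. Every departure from passive play is then determined by the record, so (U) still holds. After Stage 2, only $O(j^2)=o(R^{1/3})$ players are open. By Claim 2, $k$ mistakes follow with probability $1-o(1)$. Claim 1 completes the proof. □

## 4. Strategies with Trusted Detectives

We describe the citizens' strategies through a *mediator*, a trusted randomized machine with private memory. Each day she receives a private message from every living player, sends a private reply, and names the player to be eliminated. She *succeeds* if the mafia is eliminated and the lead is positive at every dawn. All our mediators run in polynomial time.

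**Claim 3.** If a mediator succeeds with probability at least $p$ against every mafia strategy, then $v\ge p-2^{-R}$.

**Proof.** We use the theorem of Rabin and Ben-Or [10]. With broadcast and private channels, $n$ parties can evaluate a randomized circuit with private inputs and outputs, with guaranteed delivery of the outputs. Up to statistical error $2^{-\kappa}$, a coalition of fewer than $n/2$ parties can do no more than choose its inputs and see its outputs. The cost is polynomial in $n$, $\kappa$ and the circuit size. Such evaluations compose sequentially [11].

Each day, the $n$ living players evaluate the mediator's step, and the citizens vote for the named player. It remains to carry her memory to the next day.

The circuit shares the memory among the other $n-1$ players by Shamir's scheme, using a random polynomial of degree at most $g=\lfloor(n-3)/2\rfloor$ over a large field. For every ordered pair $(i,i')$ it also gives $i'$ a fresh random key $(a,b)$, and gives $i$ the tag $as_i+b$ for his share $s_i$. The next circuit accepts a share if its tags agree with the keys of a majority of the living players.

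Suppose that the lead is positive at the next dawn. Then the mafia holds at most $g$ shares, which reveal nothing. The living citizens hold at least $g+1$ shares, and all are accepted. An altered share must pass a citizen's key, and it passes each such key with probability one over the field size. Taking $\kappa$ and the logarithm of the field size to be large polynomials in $R$ makes the total error at most $2^{-R}$. □

All estimates below hold for each fixed set of mafia members. We call a player's name his *seat*. The mediator begins by asking who is a detective. The true detectives say so, as may any mafia members. She gives these $N$ *claimants* the secret *labels* $1,\dots,N$ in random order.

Suppose that neither the mafia's view nor the choice of victims depends on the seats of certain detectives while they live. Then we may draw those seats last. First run the game with these detectives as labels that never die and always answer truthfully. Then draw their seats uniformly among the available citizens. This *unseated run* is the true play until one of the drawn seats dies. If the run leaves at least $R/2000$ citizens alive, then all the drawn seats survive it with conditional probability at least
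$$\beta=3000^{-d}.\tag{1}$$

**Reduction of a large lead.** Suppose that $\Delta>2R^{1/3}$. Before asking for claims, the mediator eliminates random players until the lead is at most $R^{1/3}+2$. This requires at most $R/6$ mistakes, and each day is a mistake with probability above $1/2$. With probability $1-o(1)$ it takes at most $3R/8$ rounds.

There then remain $R'\ge R/4$ players, with a lead between $R'^{1/3}$ and $2R'^{1/3}$. All detectives survive with probability at least $9^{-d}$, and their seats remain uniform among the living citizens. So in Theorems 3 and 4 we may assume that $\Delta\le2R^{1/3}$.

**The sweep.** Suppose that $n$ players are alive and the mediator knows the labels of $r$ true detectives. She secretly arranges the living players in uniformly random order. In each round, the detectives inspect the first $r$ living players not yet inspected in the sweep.

Let $P_t$ be the last position inspected in the first $t$ rounds. Put $P_0=0$, and put $P_t=n$ once no living player is left to inspect. On day $t+1$ she eliminates the first living mafia member among the first $P_t$ positions. If there is none, she eliminates the first living player.

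The sweep is *successful* if $P_t=n$ for some $t\le0.499n$ and the lead is positive through dawn $t+1$. At that dawn at least $n/1000$ citizens are alive. The mediator knows every status, and succeeds without further inspections.

**Claim 4.** Let $n$ be large, and let the initial lead satisfy $1\le D\le3n^{1/3}$. In the unseated run, the sweep is successful with probability at least $1/5$ if $r=3$, and at least $cD/n^{1/3}$ if $r=2$ and $D\ge5$.

**Proof.** Let $m(p)$ count the mafia members in the first $p$ positions.

*Three detectives.* Suppose that $m(p)>p/3$ for all $p\ge1$. Then position 1 is mafia, so day 1 is not a mistake. For $t\ge1$ with $P_t<n$, we have $m(P_t)>P_t/3\ge t$, so day $t+1$ is not a mistake either. The sweep ends within $\lceil n/3\rceil$ rounds.

We bound the probability of this event by the cycle argument of [12]. The walk $3m(p)-p$ has steps $2$ and $-1$, with total $\sigma=(n-3D)/2$. Extend its steps periodically, and call an index good if the walk is strictly higher at all later indices. Consecutive good indices differ in height by at most 2, so each period contains at least $\sigma/2$ of them. All cyclic shifts are equally likely, so the event has probability at least $\sigma/(2n)\ge1/5$.

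*Two detectives.* Every position up to $P_t$ has been inspected or is dead, so $P_t\le4t$. We first show that night kills speed up the sweep. Except with probability $\exp(-n^{0.1})$,
$$P_t\ge\min\Big\{n,\ 2t+\frac{t^2}{100n}\Big\}\qquad\text{for all }n^{0.6}\le t\le n/2.\tag{2}$$

Condition on the mafia's view and on the positions of the mafia and of the dead. The living citizens are uniformly arranged in the other positions. So each night victim has a uniform position among those of the living citizens.

Fix $t$. Except with probability $e^{-ct}$, the interval $(t,2t]$ initially holds at least $t/3$ citizens. In the first $\lfloor t/4\rfloor$ rounds, no inspection and no mistake goes beyond position $t$. The number of night victims in $(t,2t]$ during those rounds therefore dominates $\mathrm{Bin}(\lfloor t/4\rfloor,t/(12n))$. It is at least $t^2/(100n)$, except with probability $\exp(-cn^{0.2})$. The sweep skips all these victims. A union bound gives (2), which implies that $P_t=n$ at $t=\lfloor0.499n\rfloor$.

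Next put $W(p)=2m(p)-p$, $a=\lfloor D/2\rfloor$ and $L=\lceil Kn^{2/3}\rceil$, where $K$ is a large constant. We claim that, with probability at least $cD/n^{1/3}$,
$$W(p)\ge-a\quad(p\le L),\qquad W(p)\ge-\frac{p^2}{1600n}\quad(L<p\le n).\tag{3}$$

Suppose first that $W$ is a simple random walk. By reflection, the first condition has probability at least $ca/\sqrt L$. For large $K$ we have $a\le L^2/(3200n)$. Given the first condition, a violation in $(2^iL,2^{i+1}L]$ therefore requires a fall of at least $4^iL^2/(3200n)$ from $W(L)$. By the maximal Hoeffding inequality, this has probability at most $\exp(-c8^iK^3)$. For large $K$, these probabilities sum to less than $1/2$.

The actual $W$ is a simple random walk conditioned on $W(n)=-D$. Put $u=\lfloor n^{0.9}\rfloor$. By the local central limit theorem, the conditioning multiplies the probability of each path of length $u$ with $|W(u)|\le n^{0.48}$ by $1+o(1)$. The other paths have total probability at most $2\exp(-n^{0.06}/2)$ for the simple random walk. For the conditioned walk, Hoeffding's inequality bounds the probability of a violation after time $u$ by $n\exp(-cn^{0.6})$. This proves the claim.

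Assume (2) and (3), and suppose that day $t+1$ is a mistake with $P_t<n$. All $m(P_t)$ mafia members in the first $P_t$ positions have already been eliminated. So the number of mistakes so far is at most
$$t+1-m(P_t)=1+\tfrac12\big(2t-P_t-W(P_t)\big).$$
If $P_t\le L$, this is at most $1+a/2$, since $P_t\ge2t$. If $P_t>L$, then $n^{0.6}\le P_t/4\le t\le n/2$, and
$$P_t-2t\ge\frac{t^2}{100n}\ge\frac{P_t^2}{1600n}\ge-W(P_t),$$
so it is at most 1. The lead therefore stays at least $D-2-a\ge1$. □

## 5. Strategies against Impostors

The mediator cannot simply ask the claimants to inspect each other, because that would give the mafia the seats of the detectives. She uses instead the fact that the mafia does not know these seats. An impostor who declares many citizens innocent is likely to include a true detective by accident.

The following *list procedure* exploits this. Its input is a finite set $\Lambda$, a number $\theta>0$, and, for each of finitely many labels $i$, a point $x_i\in\Lambda$ and a set $A_i\subseteq\Lambda$. In the game, $x_i$ is the claimant's seat and $A_i$ is the set of players he declares innocent.

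Start with $U=\emptyset$, and call $i$ *eligible* if $|A_i\setminus U|\ge\theta$. While an eligible label exists, make a pass as follows.

1. Start at the least eligible label.
2. From the current label $i$, move to the least eligible label $i'$ that has not been visited in this pass and satisfies $x_{i'}\in A_i$. Repeat this as long as possible.
3. Put the final label on the list, and add its set to $U$.

**Claim 5.** The list has at most $|\Lambda|/\theta$ members. Suppose that a label $*$ satisfies $x_i\notin A_*$ for all $i\ne*$, and fix all the input except $x_*$. Then fewer than $\theta$ choices of $x_*\in A_*$ leave $*$ off the list.

**Proof.** Each pass adds at least $\theta$ points to $U$, which gives the first statement.

Run the procedure with the label $*$ deleted, and let $\emptyset=U_0\subset U_1\subset\cdots$ be the successive values of $U$. They do not depend on $x_*$.

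Suppose that the full procedure leaves $*$ off the list. A pass that reaches $*$ ends there, so no pass reaches $*$. The full procedure therefore makes the same passes as the deleted one. No label is eligible at its end, so there is a first $p$ with $|A_*\setminus U_p|<\theta$. This $p$ does not depend on $x_*$.

During passes $1,\dots,p$, the label $*$ was eligible and unvisited. Hence $x_*$ lies in none of the sets added by these passes. Thus $x_*\in A_*\setminus U_p$, a fixed set of fewer than $\theta$ points. □

**Theorem 3.** For every $d\ge4$ there is $c_d>0$ such that $v(R,M,d)\ge c_d$ for all large $R$ and all $R/3\le M<R/2$.

**Proof.** Let $s=\lfloor N/100\rfloor$, and let $s_0\ge2d$ be a large constant. If $s<s_0$, the mediator chooses three claimants at random and starts the sweep. They are all detectives with probability bounded below, so Claim 4 and (1) apply.

Now let $s\ge s_0$. Let $E$ consist of the labels $1,\dots,s$, and $B$ of the labels $s+1,\dots,2s$. With probability at least $400^{-d}$, exactly one detective has his label in $E$ and all the others have labels in $B$. Condition on such a labeling. Write $*$ for the detective's label in $E$, and $x$ for his seat.

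For the first $2s$ days, the mediator eliminates the claimants with labels $2s+1,\dots,4s$. None of these days is a mistake. In the meantime she acts as follows.

1. On day 1 she chooses $100s$ players uniformly at random and adds the seats of the claimants in $E$. She announces the resulting unordered set $\Lambda$.
2. Each claimant in $E$ is told to inspect $s$ other members of $\Lambda$, chosen privately and uniformly at random. He reports the set $A_i$ consisting of himself and the citizens he found.
3. On day $s+1$ she applies the list procedure to $E$, with $\theta=s/12$, and chooses a listed claimant at random.
4. She sends him the seats of the claimants in $B$. He inspects them and reports on day $2s+1$.

If she chooses $*$ and he survives, she learns the labels of $d-1\ge3$ further detectives. Their seats have been shown only to a citizen, so we may treat them as unseated.

To estimate the probability of this, let $Z$ be the set of citizens in $\Lambda$. Since $|\Lambda|\le101s$, for large $s_0$ we have $|Z|\ge40s$ and $|A_*|\ge s/3$ with probability at least $0.9$.

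Consider how the mafia plays if no detective is announced dead and it receives no message in step 4. Its reports $A_i$, and the set $V$ of its first $2s$ night victims, are then functions of $\Lambda$ and its own coins.

Given $\Lambda$ and those coins, $x$ is uniform in $Z$, by symmetry among the citizens. Hence
$$\mathbb P(x\in V,\ |Z|\ge40s)\le1/20 .$$
Given also $A_*$, the seat $x$ is uniform in $A_*$. The other claimants in $E$ are mafia, so their seats lie outside $A_*$. By Claim 5, the probability that $|A_*|\ge s/3$ and these reports leave $*$ off the list is at most $1/4$.

Thus, with probability at least $0.6$, we have $x\notin V$ and $*$ is listed. The list has at most $1212$ members, so he is then chosen with probability at least $1/1212$.

On day $2s+1$, at least $R-4s\ge R/2$ players are alive and the lead is still $\Delta$. The mediator starts the sweep with three of the other detectives. Claim 4, (1) and Claim 3 finish the proof. □

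This strategy exposes one detective in order to identify the others. With two or three detectives, we spend a logarithmic number of mistakes instead.

**The tests.** Assume that $\Delta\le2R^{1/3}$. Fix $0<\alpha\le1/200$, and put $T=2\lfloor\alpha R\rfloor$ and $t_0=\lceil C_1\log R\rceil$, where $C_1$ is a large absolute constant.

The mediator draws a uniformly random array of distinct players, with $T/2$ rows and $200$ columns. In round $2u-1$, each claimant is told to inspect an entry of row $u$, chosen independently and uniformly for him. He *accuses* that player if he reports "mafia". The even rounds are left free for other inspections.

After $t\ge t_0$ rounds, a claimant is *active* if:

- he is alive;
- nobody he accused has been announced as a citizen;
- for every $t_0\le t'\le t$, he made at least $t'/5$ accusations in the first $t'$ rounds.

For the first $t_0$ days, the mediator eliminates random players. After that, she eliminates a living player accused by the largest number of active claimants.

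**Claim 6.** There is an absolute constant $C_0$ such that, with probability $1-o(1)$, the following hold throughout the tests. From round $t_0$ on, every living detective is active. At most $C_0\log R$ mistakes occur before the first dawn, after round $t_0$, with fewer than $40$ active claimants.

**Proof.** A detective's targets are a uniform sample of the players, of whom at least $49\%$ are mafia. Two labels receive the same target in a given test with probability $1/200$. For large $C_1$, Hoeffding's inequality and a union bound give the following with probability $1-o(1)$. For all $t_0\le t\le T$, every living detective has made at least $t/5$ accusations, and every two labels have shared at most $t/200$ targets. The first assertion follows.

Let $S$ be the set of active claimants after $t$ rounds, and suppose that $|S|\ge40$. A dead player accused by a member of $S$ is mafia, so he is one of the $t$ day victims. If 20 members of $S$ had each accused at least $t/10$ dead players, the number of day victims would be at least
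$$20\cdot\frac t{10}-\binom{20}2\frac t{200}>t .$$
So at least half of the members of $S$ have each accused at least $t/10$ living players. There have been at most $200t$ targets. Hence some living player is accused by at least $|S|/4000$ active claimants.

Each mistake after day $t_0$ therefore removes at least a $1/4000$ fraction of $S$, and $S$ never grows. There are at most $t_0+4000\ln R+1$ mistakes. □

**Theorem 4.** If $\Delta\ge C\log R$, then
$$v(R,M,2)\ge c\min\{1,\Delta/R^{1/3}\}\qquad\text{and}\qquad v(R,M,3)\ge c .$$

**Proof.** Let $d\in\{2,3\}$ and $4C_0\log R\le\Delta\le2R^{1/3}$. Run the tests with $\alpha=\beta/36$. In the even rounds, each claimant is told to inspect a private, uniformly random set of $T/2$ other players, dead or alive.

The mediator forms a list in one of two ways.

- If fewer than 40 claimants are active after some round $t\in[t_0,T]$, she stops at once and lists them.
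- Otherwise, on day $T+1$ each active claimant reports the set $A_i$ consisting of himself and the citizens found in his private inspections. She applies the list procedure, with $\Lambda$ the set of all players and $\theta=\alpha^2R$.

The list has at most $\alpha^{-2}$ members. She chooses $d$ of them at random and starts the sweep.

Consider the unseated run in which, at this moment, she is simply handed the correct labels. By Claim 6, with probability $1-o(1)$ all detectives are active, and the sweep starts with at least $R/2$ players and a lead between $\Delta/2$ and $\Delta$. By Claim 4, the sweep is then successful with probability at least $1/5$ if $d=3$, and at least $c\Delta/R^{1/3}$ if $d=2$.

Fix a run with these properties, including the reports of the false claimants. It is independent of the detectives' seats and private inspections. By (1), all the seats survive with probability at least $\beta$.

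If the list was formed in the first way, it contains every detective. Suppose that it was formed in the second way, and consider a detective $*$. With probability at least $1-2\alpha-o(1)$, his set $A_*$ has size at least $\alpha R/3$ and contains no other detective. Given such a set, and the seats and reports of the other detectives, his own seat is uniform in $A_*$. By Claim 5, he is then left off the list with probability at most $3\alpha$. So the probability that some detective is unlisted is at most $18\alpha=\beta/2$.

With probability at least $\beta/2$, therefore, all detectives are listed and their seats survive. The mediator then chooses exactly them with probability at least $\alpha^{2d}$. In that case the true play is the fixed successful run. Claim 3 completes the proof. □

When $d$ is large, the tests keep the citizens in the majority long enough to carry out the block strategy of [1, Claim 11].

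**Theorem 5.** There are absolute constants $c,C>0$ such that, for every $d$ and all $R$ large in terms of $d$,
$$w(R,M,d)\le Ce^{-cd}\qquad\text{whenever}\qquad R/3\le M\le R/2-C\log R .$$

**Proof.** We may assume that $d\ge480$. Reduce the lead as in Section 4 if necessary, and run the tests on the remaining players with $\alpha=1/200$. Divide these players into 400 nearly equal blocks. Each detective privately chooses a random block and inspects all of it in the even rounds. On day $T+1$, every living claimant reports a block and its mafia members.

Except with probability $o(1)$, at least $R/9$ citizens are alive on that day, which is at least one sixth of the original citizens. Until then, the seats of living detectives are not used. Each death of a citizen therefore strikes a given living detective with probability one over the number of living citizens. Equivalently, the detectives have uniformly random ranks in the order in which the citizens die.

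So, except with probability $e^{-cd}+o(1)$, at least $d/12\ge40$ detectives survive the tests. By Claim 6, we may then assume that there have been at most $C_0\log R$ mistakes. The choices of blocks are independent of survival. Hence the survivors cover every block, except with probability at most $400(399/400)^{d/12}$.

The mediator now eliminates all living claimants, at a cost of at most $d$ mistakes. Their announced roles tell her which reports are true, and she goes on to eliminate the rest of the mafia. The lead stays positive, so Claim 3 applies. □

## 6. Further Discussions and Open Problems

If false claims were forbidden, Claim 4 would give three detectives a winning chance bounded away from zero at every positive lead in our range. The logarithm in Theorem 2 is therefore the cost of impersonation. The exponent $1/3$ has a different source, since the mafia of Theorem 1 never poses as a detective.

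Theorem 5 bears directly on Example 3 of [2]. For $M\ge R/2$, voting together gives the mafia a winning probability of at least $1-2^{-M}$. So, for every sufficiently large fixed $d$ and within the range $M\ge R/3$, the advantage changes sides at $M=R/2-O(\log R)$.

We leave four questions open.

1. What is the best constant in front of $\log R$ for three detectives?
2. For two detectives, does $v$ converge when $\Delta/R^{1/3}$ tends to a positive limit?
3. Can the logarithmic lead in Theorem 5 be replaced by one that depends only on $d$?
4. What leads are needed without private channels? The proofs of Section 3 do not depend on the means of communication, but our strategies for the citizens do.

## 7. Conclusion

For the mafia game with private messages and announced roles, we have determined, up to constant factors, the lead that gives the citizens a winning chance bounded away from zero. It has order $R^{1/3}$ with two detectives and order $\log R$ with three. With any fixed number of at least four detectives, a majority of a single player is enough.
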